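# The Complexity of Termination for Binary Constraint Logic Programs over Fragments of Linear Rational Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static non-termination analysis unfolds a constraint logic program and then looks for a single binary clause that loops. We determine when this scheme can be complete for linear arithmetic over the rationals. Fix any finite language of linear constraints that contains equality and is closed under negation, and ask whether all the queries to a given binary program over this language terminate. We prove that the problem is PSPACE-complete, EXPSPACE-complete, TOWER-complete or undecidable, according to an explicit algebraic condition on the language. In the three decidable cases, every non-terminating program has an unfolding of explicitly bounded length that passes a simple loop test. In the fourth case, some non-terminating program has no looping unfolding. Hence, among these languages, unfolding is complete exactly where termination is decidable.

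## 1 Introduction

Static analyses of non-termination in logic programming often work in two stages. They compute finitely many binary unfoldings of the program (Gabbrielli and Giacobazzi 1994; Codish and Taboch 1999), and then apply a loop test to each recursive clause so obtained (Payet and Mesnard 2006). Payet and Mesnard (2009) carried this scheme over to constraint logic programming (CLP). Their test, based on *derivation neutral* (DN) filters, is generic in the constraint domain and was implemented for linear rational arithmetic. It is a sufficient condition only. This leaves three questions. For which constraint languages can such a scheme detect every non-terminating program? How far must one unfold? Can some other method succeed where the scheme fails?

A binary CLP program has no looping query exactly when the corresponding transition system has constant runtime. For a single clause, this problem is now well understood. Frohn et al. (2026) decided it for affine loops with real eigenvalues, and Zhao et al. (2026) showed that it is coNP-complete for a conjunction of weak linear inequalities over the rationals. The latter authors and Karimov et al. (2026) also settled the related problem of infinite ground executions.

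With several clauses the problem is undecidable, by the theorem of Hooper (1966) on Turing machines and the encoding of Blondel et al. (2001). Some decidable cases are known: counter machines (Kari and Ollinger 2008), a single octagonal loop (Bozga et al. 2014), and polynomial equations over an algebraically closed field (Ovchinnikov et al. 2020). To our knowledge, the boundary has not been located.

The main contribution of this paper is a full classification (Theorem 3.4) of the finite languages of linear rational constraints that contain equality and are closed under negation. We give the exact complexity of termination for each of them, and we show that unfolding is complete precisely in the decidable cases. The boundary is delicate. With the equations $Y=2X$ and $Y=3X$, termination is decidable if variables may be compared with $0$, and undecidable if they may be compared with $1$.

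This last case is the hardest. After taking logarithms, a program can only translate its arguments and compare them with constants. The usual encoding of stacks, on which the reduction from Hooper's theorem rests, is then unavailable. We keep Hooper's idea of restarting a simulation inside every long computation, but realize the recursion without a stack. Our construction also uses the backward tree traversal of Sipser (1980), and it borrows occupied registers in the spirit of catalytic computation (Buhrman et al. 2014). The complexity bounds adapt the scale separation of Rackoff (1978) and the nested counting of Lipton (1976). For languages without inequalities, decidability with a tower bound already follows from Ovchinnikov et al. (2020); we include a direct argument that exhibits the looping clause.

Section 2 fixes the notation and Section 3 states the classification. Section 4 presents the loop test and the decidable cases, Section 5 the undecidable ones, and Section 6 concludes. Full proofs are collected in the appendices.

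Note that *we study termination of all the queries to a binary program*. Termination of one given query is a different problem, which is undecidable as soon as the language can simulate counters.

## 2 Preliminaries

A *form* is an expression $\ell=a_1X_1+\dots+a_kX_k+a_0$ with $k\ge1$, rational coefficients and $a_1,\dots,a_k\neq0$.

**Definition 2.1 (Fragment).** A *fragment* is a pair $\Gamma=(E,I)$ of finite sets of forms with $I\subseteq E$ and $X_1-X_2\in E$. Its *atomic propositions* are

- $\ell(\tilde Z)=0$ and $\ell(\tilde Z)\ne0$, for $\ell\in E$;
- $\ell(\tilde Z)\bowtie0$, for $\ell\in I$ and ${\bowtie}\in\{<,\le,\ge,>\}$.

Here $\tilde Z$ is any sequence of variables, which range over $\mathbb Q$. A *constraint* is a finite conjunction of atomic propositions.

A *clause* has the form $p(\tilde X)\leftarrow c\diamond q(\tilde Y)$, where $\tilde X$ and $\tilde Y$ are disjoint sequences of distinct variables and $c$ is a constraint, possibly with local variables. A *program* is a finite set of clauses. Its *size* $n\ge2$ is its number of symbols. The fragment is always fixed, and the constants in our estimates depend on it.

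A *query* has the form $\langle p(\tilde Z)\mid d\rangle$, where $d$ is a constraint. A derivation step with a fresh copy of the above clause leads to $\langle q(\tilde Y)\mid\tilde X=\tilde Z\land c\land d\rangle$, provided that this constraint is satisfiable. A query *loops* if it has an infinite derivation. A program *terminates* if no query loops.

A *state* is an atom $p(\tilde a)$ with rational arguments. The above clause takes $p(\tilde a)$ to $q(\tilde b)$ if $c$ has a solution with $\tilde X=\tilde a$ and $\tilde Y=\tilde b$. A *run* of a word of clauses is a sequence of states linked by these clauses.

**Lemma 2.2.** *A program terminates if and only if the lengths of its runs are bounded. In particular, termination is recursively enumerable.*

An *unfolding* is a non-empty word $w$ of clauses that has a run. We also view $w$ as one clause, by conjoining the constraints and identifying each body with the next head. We say that $w$ *loops* if $w^j$ has a run for every $j$. The program then does not terminate.

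**Definition 2.3 (Completeness).** *Unfolding is complete* for $\Gamma$ if every non-terminating program over $\Gamma$ has an unfolding that loops.

A relation is *definable* if it is a projection of the solution set of a constraint. A *parameter* is an extra argument that every clause passes on unchanged and subjects to the same constraint. For instance, two parameters $O\neq U$ determine affine coordinates in which $O=0$ and $U=1$. These coordinates are the same throughout a run, so we may describe a program in them.

## 3 Classifying Fragments

### 3.1 The Group of a Fragment

A fragment is *two-variable* if each of its forms has at most two variables. A form $\ell$ with exactly two variables determines an affine bijection $h$ by $\ell(x,h(x))=0$. For a two-variable fragment, let $G$ be the group generated by these bijections, and let $G^+$ be its subgroup of increasing maps. The graph of every element of $G$ is definable.

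**Lemma 3.1.** *Suppose that $G^+$ is abelian and not cyclic. Then the elements of $G$ have a unique common fixed point $o$, and $G^+$ contains two maps whose slopes $\lambda>\mu>1$ are multiplicatively independent.*

**Definition 3.2 (Rich, Rotational).** A fragment is *rich* if it has a form with at least three variables, or if it is two-variable and $G^+$ is not abelian. It is *rotational* if it is two-variable, $G^+$ is abelian and not cyclic, and $I$ contains a form that is not a multiple of $X_1-o$.

These two kinds of fragments can express the following relations.

**Lemma 3.3.** *With at most two parameters, and in suitable affine coordinates, the following hold.*

1. *In a rich fragment, $X=0$, $Y=X+1$ and $Y=\lambda X$ are definable for some rational $\lambda\ge2$. If $I\neq\emptyset$, so are $X<c$ and $X>c$ for some rational $c$.*
2. *In a rotational fragment, $Y=\lambda X$, $Y=\mu X$ and all comparisons of $X$ with $1$ are definable, with $\lambda,\mu$ as in Lemma 3.1.*

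### 3.2 The Main Result

Every fragment belongs to exactly one of four classes.

- **Class 1:** two-variable, with $G^+$ trivial.
- **Class 2:** two-variable and not rotational, with $G^+$ abelian and non-trivial.
- **Class 3:** rich, with $I=\emptyset$.
- **Class 4:** rich with $I\neq\emptyset$, or rotational.

TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height (Schmitz 2016). Hardness for TOWER refers to elementary reductions. Our other hardness results use polynomial-time reductions.

**Theorem 3.4 (Classification).** *Let $\Gamma$ be a fragment.*

1. *Termination of programs over $\Gamma$ is PSPACE-complete in class 1, EXPSPACE-complete in class 2, TOWER-complete in class 3, and undecidable in class 4.*
2. *In classes 1, 2 and 3, every non-terminating program of size $n$ has a looping unfolding of length at most $B(n)$. The bound $B(n)$ is respectively $2^{O(n\log n)}$, $2^{2^{O(n^2\log n)}}$, and a tower of exponentials of polynomial height.*
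3. *In class 4, unfolding is not complete.*

*In particular, unfolding is complete for $\Gamma$ if and only if termination is decidable for $\Gamma$.*

By Lemma 2.2, non-termination is not recursively enumerable in class 4. So no effective method detects all the non-terminating programs there.

**Example 3.5.** Each row describes the least fragment containing the listed propositions.

| propositions | class | termination |
|---|---|---|
| $X<Y,\ X<1,\ X+Y<1$ | 1 | PSPACE-complete |
| $X<Y,\ Y<X+1,\ X+Y<0$ | 2 | EXPSPACE-complete |
| $X<Y,\ X<1,\ Y=2X$ | 2 | EXPSPACE-complete |
| $X<0,\ X=1,\ Y=2X,\ Y=3X$ | 2 | EXPSPACE-complete |
| $Y=2X,\ Y=X+1$ | 3 | TOWER-complete |
| $X+Y=Z$ | 3 | TOWER-complete |
| $X<0,\ Y=2X,\ Y=X+1$ | 4 | undecidable |
| $X<1,\ Y=2X,\ Y=3X$ | 4 | undecidable |

Theorem 3.4 follows from Theorems 4.3, 4.5, 4.7, 5.1 and 5.5 and Corollary 4.6.

## 4 Loop Inference Using Profiles

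### 4.1 Profiles

The profile of a state records the simple relations between its arguments. In classes 1 and 2, we first put the constraints in a normal form.

Let $C\supseteq\{0,\frac12,1\}$ be a finite set of rationals, and let $H$ be one of the following groups, where the $k$ and $k_i$ range over $\mathbb Z$:

- (o) the trivial group;
- (i) the maps $x\mapsto x+k$;
- (ii) the maps $x\mapsto\lambda^kx$, for a rational $\lambda>1$;
- (iii) the maps $x\mapsto\pi_1^{k_1}\cdots\pi_l^{k_l}x$, for distinct primes $\pi_i$ that include all those occurring in the non-zero elements of $C$.

The *length* $|h|$ of such a map is $0$, $|k|$, $|k|$ and $\sum|k_i|$ respectively. A *basic proposition* compares $s$ with $h(t)$, where $h\in H$ and each of $s,t$ is a variable, an element of $C$, or the opposite of one. In case (iii) only $=$ and $\ne$ are allowed, except in comparisons with $0$.

**Lemma 4.1.** *Let $\Gamma$ be in class 1 or 2. In suitable affine coordinates and for suitable $C$ and $H$, every atomic proposition of $\Gamma$ is equivalent to a basic one. Case (o) applies in class 1, and one of (i)–(iii) applies in class 2.*

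In class 2 we define a distance $d(u,v)$ between rationals. It is $|u-v|$ in case (i). It is $|\log_\lambda(u/v)|$ in case (ii), when $uv>0$. It is $|h|$ in case (iii), when $u=h(v)\ne0$. We put $d(0,0)=0$, and all remaining distances are infinite.

**Definition 4.2 (Profile, Stable).** Let $p(\tilde a)$ be a state and let $R\le R'$ be positive integers.

- In classes 1 and 2, the *$R$-profile* consists of $p$ and the basic propositions with $|h|\le R$ that $\tilde a$ satisfies. The *entries* of the state are the $\pm a_i$ and the $\pm c$ with $c\in C$. In class 2, the state is *$(R,R')$-stable* if no two entries are at a distance in $(R,R']$. In class 1, every state is stable.
- In class 3, let $W_R(\tilde a)$ be the affine space defined by all the linear equations satisfied by $\tilde a$ whose coefficients, constant term included, are integers in $[-R,R]$. The *$R$-profile* is $(p,W_R(\tilde a))$. The state is *$(R,R')$-stable* if $W_R(\tilde a)=W_{R'}(\tilde a)$.

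### 4.2 A Complete Criterion

Let $\gamma$ be a sufficiently large integer, depending only on $\Gamma$. For a program of size $n$, put
$$J(R,D)=\begin{cases}\gamma nDR&\text{in classes 1 and 2,}\\(\gamma nDR)^{\gamma nD}&\text{in class 3.}\end{cases}$$

**Theorem 4.3 (Loop Test).** *Let $\Gamma$ be in class 1, 2 or 3, let $R\ge\gamma$, and let $w$ be an unfolding of length at most $D$. Suppose that $w$ has a run whose first and last states are $(R,J(R,D))$-stable and have the same $R$-profile. Then $w$ loops.*

Intuitively, whatever distinguishes the two states lies at a scale that $w$ is too short to detect.

**Example 4.4.** Consider the clause
$$r:=\quad p(X_1,X_2)\leftarrow 0\le X_1\land X_1\le X_2\land Y_1=X_1+1\land Y_2=X_2\diamond p(Y_1,Y_2).$$
For large $N$, the run from $p(N,2N)$ to $p(N+1,2N)$ passes the test, so $r$ loops.

The DN test of Payet and Mesnard (2009) fails on every unfolding $r^j$. If the filter does not distinguish the first position, the body is not more general than the head there, since it excludes the value $0$. If it does, then $p(j,j-1)$, which is a successor of $p(0,j-1)$, satisfies the filter. Neutrality would then give $p(j,j-1)$ a successor, and it has none.

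**Theorem 4.5 (Completeness).** *Let $\Gamma$ be in class 1, 2 or 3. There is a computable bound $B(n)$, of the order stated in Theorem 3.4, such that every run of length $B(n)$ of a program of size $n$ has a segment that passes the test of Theorem 4.3.*

Thus a program terminates if and only if it has no run of length $B(n)$.

**Corollary 4.6.** *Termination is in PSPACE for class 1, in EXPSPACE for class 2, and in TOWER for class 3.*

### 4.3 Matching Lower Bounds

**Theorem 4.7.** *Termination is PSPACE-hard for every fragment of class 1, EXPSPACE-hard for every fragment of class 2, and TOWER-hard for every fragment of class 3.*

The proof builds *clocks*, that is, terminating programs with very long runs. A run may start anywhere, so a clock cannot rely on initial values. Before each increment of a counter, we therefore require that its value be rebuilt from zero within one run of a smaller clock.

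## 5 When Termination Is Undecidable

### 5.1 Rich Fragments with an Inequality

A rich fragment with an inequality can map an interval onto several disjoint subintervals of itself. This gives stacks, as in Blondel et al. (2001), and Hooper's theorem applies.

**Theorem 5.1.** *If $\Gamma$ is rich and $I\neq\emptyset$, then termination is undecidable and unfolding is not complete.*

### 5.2 Rotational Fragments

**Example 5.2.** In the coordinates of Lemma 3.3, consider the following program, modelled on the map used by Kari (1996):
$$\begin{aligned}p(X)&\leftarrow 1\le X\land Y=\mu X\land Y<\lambda\diamond p(Y),\\ p(X)&\leftarrow X<\lambda\land Y=(\mu/\lambda)X\land 1\le Y\diamond p(Y).\end{aligned}$$
It maps $[1,\lambda)$ to itself, so it does not terminate. An unfolding multiplies the argument by some $\mu^j\lambda^{-i}\neq1$, while all runs stay in $[1,\lambda)$. Hence no unfolding loops.

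In logarithmic coordinates, this program is an irrational rotation. Fix a transcendental $\alpha\in(0,1)$ and put $\Lambda=\mathbb Z+\alpha\mathbb Z$. An *$\alpha$-program* is a binary program over the reals whose atomic propositions are $Z'=Z+\beta$ and comparisons of $Z$ with $\beta$, for $\beta\in\Lambda$. We require its clauses to confine every variable to $[0,1)$.

**Theorem 5.3.** *Fix a transcendental $\alpha\in(0,1)$. From a deterministic two-counter machine one can compute an $\alpha$-program of arity 10 with the following properties. If the machine halts from zero counters, the real runs of the program have bounded length. Otherwise, the program has arbitrarily long runs with all values in $\Lambda$.*

We give the construction here and verify it in Appendix C. Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$, and let $\|t\|$ be the distance from $t$ to $0$ in $\mathbb T$.

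**The machine.** Write the instructions as rules $(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathit{inc}_i$, $\mathit{dec}_i$ or $\mathit{zero}_i$, and $\mathit{dec}_i$ requires a positive counter. Make the machine empty both counters before halting, and then reverse every rule. Let $q_0$ be the former halting state and $q_f$ the former initial state. The original machine halts if and only if the reversed machine can go from $(q_0,0,0)$ to $(q_f,0,0)$. Determinism and the emptying loops give the reversed machine two properties.

- (M1) No rule enters $q_0$. Two distinct rules that enter the same state are an $\mathit{inc}_i$ and a $\mathit{zero}_i$, for the same $i$.
- (M2) There are arbitrarily long computations from $(q_0,0,0)$.

**Counters.** A pair $z\in\mathbb T^2$ is *split* if exactly one of its two points lies in the arc $A=[-\alpha,0)$. Let $\rho$ add $\alpha$ to both points. We interpret the operations by partial injections:

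- $\mathit{inc}(z)=\rho z$, if $\rho z$ is not split;
- $\mathit{dec}(z)=\rho^{-1}z$, if $z$ is not split;
- $\mathit{zero}(z)=z$, if $z$ is split.

Starting from a split pair $z$, the pair $\rho^jz$ behaves as the counter value $j$. The simulation is exact, except that an increment is blocked when it would reach the next split pair. A *bank* is an element of $\mathbb T^4$, viewed as two pairs. It is *clean* if both pairs are split.

**Refreshing a bank.** Define a map $T$ on $[0,1)^5$ as follows. Given $(t_0,\dots,t_4)$, put $\kappa_0=1$ and
$$\kappa_{i+1}=\lfloor t_i+\kappa_i\alpha\rfloor,\qquad T(t)_i=t_i+\kappa_i\alpha-\kappa_{i+1}.$$
So $t_0$ always advances by $\alpha$, and each other coordinate advances when the previous one wraps around.

**Lemma 5.4.** *The map $T$ is a bijection. For every non-empty open $U\subseteq(0,1)^5$ and every $m\geq1$, there is an $N$ such that every point enters $U$ within $N$ iterations of $T^m$.*

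**The graph.** Let $\mathcal S$ be the set of machine states and let $m=2|\mathcal S|$. Fix a bijection $\mathit{code}:\mathcal S\times\{\text{left},\text{right}\}\to\mathbb Z/m$ and a number $\eta\in\Lambda\cap(0,\frac14)$. A *node* is a tuple $(q,e,a,b,x,y)$, where $q\in\mathcal S$, $e\in\mathbb Z/m$, $a,b\in\mathbb T$, and $x,y$ are banks. It is a *target* if $q=q_f$ and $x$ is clean. There are two kinds of edges.

- For each rule $(q,\mathit{op},q')$, there is a *step*
$$(q,e,a,b,x,y)\to(q',e+1,a+\alpha,b',\mathit{op}(x),y'),\qquad(b',y')=T(b,y).$$
Note that $b'=b+\alpha$. The step exists if $\mathit{op}(x)$ is defined and $(a+\alpha,b+\alpha)$ is not split.
- For each $s\in\{\text{left},\text{right}\}$, there is a *call*
$$(q,0,a,b,x,y)\to(q_0,\mathit{code}(q,s),a,-b,y,x).$$
It exists if $y$ is clean, $\|a\|<\eta$ and $0<b<\eta$.

Intuitively, the machine computes in $x$ while $T$ moves $y$. When $y$ happens to be clean, a call exchanges the banks and starts a new simulation. The suspended bank is then moved by $T$, but reversibly, so it is restored on return. The pair $(a,b)$ prevents a path from containing too many closely spaced calls.

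**The program.** List the edge maps as $f_1,\dots,f_k$, with the left call first and the right call last. They are partial injections. By (M1) and the injectivity of $\mathit{code}$, their ranges are pairwise disjoint. So a node has at most one incoming edge, and depth-first traversal needs no stack.

The states of the program are the pairs $(v,i)$, where $v$ is a node and $0\le i\le k$. There is no move from a target. For any other node $v$, the moves are:

- for $i<k$, a *descent* from $(v,i)$ to $(f_{i+1}(v),0)$ if $f_{i+1}(v)$ is defined, and otherwise a move to $(v,i+1)$;
- an *ascent* from $(v,k)$ to $(u,j)$, if $v=f_j(u)$.

Taking $\alpha=\log\mu/\log\lambda$ in Theorem 5.3 gives the last case of the classification.

**Theorem 5.5.** *If $\Gamma$ is rotational, then termination is undecidable and unfolding is not complete.*

## 6 Conclusion

Payet and Mesnard (2009) infer non-termination by testing one unfolded clause at a time. For termination of all the queries to a binary program over a fragment of linear rational arithmetic, we have shown that this scheme is as strong as any effective method can be. With the test of Theorem 4.3 it is complete in classes 1 to 3, and in class 4 no effective method is complete.

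Our fragments are closed under negation, and each atomic proposition is a single linear comparison. We leave open the classification of one-sided languages, and of languages whose primitive relations are arbitrary polyhedra.

## References

- Blondel, V., Bournez, O., Koiran, P., Papadimitriou, C. and Tsitsiklis, J. 2001. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science* 255.
- Bozga, M., Iosif, R. and Konečný, F. 2014. Deciding conditional termination. *Logical Methods in Computer Science* 10(3).
- Buhrman, H., Cleve, R., Koucký, M., Loff, B. and Speelman, F. 2014. Computing with a full memory: catalytic space. *Proc. STOC*.
- Codish, M. and Taboch, C. 1999. A semantic basis for the termination analysis of logic programs. *Journal of Logic Programming* 41.
- Fischer, P., Meyer, A. and Rosenberg, A. 1968. Counter machines and counter languages. *Mathematical Systems Theory* 2.
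- Frohn, F., Giesl, J., Giesl, P. and Lommen, N. 2026. On deciding constant runtime of linear loops. arXiv:2601.08492.
- Gabbrielli, M. and Giacobazzi, R. 1994. Goal independency and call patterns in the analysis of logic programs. *Proc. ACM SAC*.
- Hooper, P. 1966. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic* 31.
- Kari, J. 1996. A small aperiodic set of Wang tiles. *Discrete Mathematics* 160.
- Kari, J. and Ollinger, N. 2008. Periodicity and immortality in reversible computing. *Proc. MFCS*.
- Karimov, T., Ouaknine, J. and Worrell, J. 2026. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.
- Lipton, R. 1976. The reachability problem requires exponential space. Technical report, Yale University.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Ovchinnikov, A., Pogudin, G. and Scanlon, T. 2020. Effective difference elimination and Nullstellensatz. *Journal of the European Mathematical Society* 22.
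- Payet, É. and Mesnard, F. 2006. Nontermination inference of logic programs. *ACM TOPLAS* 28(2).
- Payet, É. and Mesnard, F. 2009. A non-termination criterion for binary constraint logic programs. *Theory and Practice of Logic Programming* 9(2).
- Rackoff, C. 1978. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6.
- Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1).
- Sipser, M. 1980. Halting space-bounded computations. *Theoretical Computer Science* 10.
- Zhao, Y., Zhao, T. and Gan, T. 2026. On the termination of linear constraint loops. arXiv:2612.20477.

## Appendix A – Proofs for Sections 2 and 3

### A.1 – Lemma 2.2

A query $\langle p(\tilde Z)\mid\mathit{true}\rangle$ with distinct variables has a derivation along a word exactly when the word has a run starting at $p$. Any other query can follow only such words. These words form a finitely branching tree, so König's lemma gives the equivalence. The existence of a run of a given length is decidable, which gives the second claim. ∎

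### A.2 – Lemma 3.1

The group $G^+$ has index at most 2 in $G$, so it is finitely generated. A finitely generated group of rational translations is cyclic. Hence $G^+$ contains a map $h$ of slope different from 1, which has a unique fixed point $o$.

The elements of $G^+$ commute with $h$, so they fix $o$. For $g\in G$, the map $g^{-1}hg\in G^+$ therefore fixes $o$. Thus $h$ fixes $g(o)$, and $g(o)=o$. Taking slopes now embeds $G^+$ in the free abelian group $\mathbb Q_{>0}$, with an image of rank at least 2. ∎

### A.3 – Lemma 3.3

Suppose that $\ell\in E$ has at least three variables. Then $X_1-X_2=X_3-X_4$ is defined by
$$\ell(X_1,Y,\tilde Z)=\ell(X_2,Y',\tilde Z)=\ell(X_3,Y,\tilde Z')=\ell(X_4,Y',\tilde Z')=0 .$$
Indeed, these equations imply $a_1(X_1-X_2)=a_2(Y'-Y)=a_1(X_3-X_4)$. Conversely, the first three can always be solved, and the fourth then follows. With parameters $O\neq U$ as $0$ and $1$, this relation defines $Y=X+1$ and $Y=2X$.

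If $\ell'\in I$, we may assume that its first coefficient is positive. Then $X<Y$ is defined by
$$\ell'(Z,\tilde V)=0\land\ell'(Z',\tilde V)>0\land Z'-Z=Y-X.$$
We require $O<U$ and take $c=0$.

Now let $\Gamma$ be two-variable. If $G^+$ is not abelian, it contains a non-trivial commutator, which is a translation. It also contains a map of slope different from 1, and hence one of slope $\lambda\ge2$. Choose coordinates in which these maps are $x+1$ and $\lambda x$. In the rotational case, choose coordinates with $o=0$. In both cases, $X=\lambda X$ defines $X=0$.

A one-variable form in $I$ compares $X$ with some $c$. A two-variable form in $I$ compares $Y$ with some $h(Z)$ and also defines $X=h(Z)$, so it yields all comparisons of $X$ with $Y$. This proves part 1. For part 2, use a form in $I$ that is not a multiple of $X_1-o$. We can then compare $X$ either with a constant $c\neq0$ or with a parameter $U>0$, and we take that value as the unit. ∎

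## Appendix B – Proofs for Section 4

### B.1 – Lemma 4.1

If $G^+$ is trivial, then $G$ contains at most one other map, a reflection, whose centre we move to $0$. This gives case (o).

If $G^+$ is generated by a non-trivial translation, then the square of each element of $G$ has slope 1. So all slopes are $\pm1$, and clearing denominators gives case (i).

In the remaining cases, $G$ fixes a point by the argument of A.2, and we move it to $0$. If $G^+$ is cyclic, the absolute values of the slopes form a cyclic group, since squaring embeds this group in $G^+$. This gives case (ii). Otherwise, as $\Gamma$ is not rotational, its only inequalities are comparisons with $0$. This gives case (iii).

In each case we put the roots of the one-variable forms in $C$. ∎

### B.2 – Theorem 4.3 in Classes 1 and 2

**Lemma B.1.** *Boolean combinations of basic propositions are closed under existential quantification.*

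*Proof.* It suffices to eliminate a variable $Z$ from a conjunction that uses only $<$, $=$, $>$ and, in case (iii), $\ne$. A proposition with $Z$ on both sides is trivial, or compares $Z$ with $0$, or, in case (i), compares $Z$ with some $k/2$. Such comparisons are basic because $0,\frac12\in C$. So we may assume that each proposition involving $Z$ compares $Z$ with a term $h(t)$ not containing $Z$.

If one of them is an equation, we substitute. Otherwise, in cases (o)–(ii), we require each lower bound to be less than each upper bound. In case (iii), only strict sign conditions and finitely many disequations remain, and they can be met exactly when the sign conditions agree. ∎

**Lemma B.2.** *Suppose that, for every $N$, the unfolding $w$ has a run between two states with the same $N$-profile. Then $w$ loops.*

*Proof.* Let $S_i$ be the set of states from which $w^i$ has a run, with $S_0$ the set of all states. Fix $j$. By Lemma B.1, there is an $N$ such that membership in $S_0,\dots,S_j$ depends only on the $N$-profile. Take a run of $w$ from $s$ to $s'$ with equal $N$-profiles. For $i<j$, $s\in S_i$ implies $s'\in S_i$, and hence $s\in S_{i+1}$. So $s\in S_j$. ∎

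In class 1 the profile does not depend on $N$, so the theorem follows.

In class 2, choose $\gamma$ to exceed the lengths of the maps in the atomic propositions of $\Gamma$ and all finite distances within $\pm C$. The following facts are immediate from the definition of $d$.

- The $R$-profile tells whether two entries are at distance at most $R$. If they are, it determines all basic propositions between them.
- If $d(u,v)>R$ and $|h|\le R$, a basic comparison of $u$ with $h(v)$ has the same truth value as the comparison of $u$ with $v$.

Take a solution of the constraint of $w$ that gives the run in the hypothesis. Let $S$ consist of its values, the elements of $C$, and their opposites. Then $|S|\le\gamma nD$. A *cluster* is a connected component of $S$ for the relation $d\le R$. Negation permutes the clusters. Given $N\ge R$, we move the clusters apart by an odd map $\varphi:S\to\mathbb Q$.

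- In case (i), the clusters are intervals of $S$, and the cluster of $0$ contains $\pm C$. Fix that cluster, and add $jN$ to the $j$-th cluster on its right.
- In case (ii), number the positive clusters increasingly by consecutive integers, giving $0$ to the cluster of $1$. Multiply cluster $j$ by $\lambda^{jN}$.
- In case (iii), fix the cluster of $1$. Multiply each other positive cluster by its own prime, chosen outside the $\pi_i$ and the primes occurring in $S$.

The map $\varphi$ fixes $C$ and preserves all basic propositions within a cluster. It preserves signs and, in cases (i) and (ii), the order. It puts distinct clusters at distance greater than $N$. By the second fact, it preserves every basic proposition with $|h|\le R$, so it yields another run of $w$.

Consider two entries of the first state, and the corresponding entries of the last state. If their distance is at most $R$, each pair lies within a cluster, and the first fact applies. Otherwise, by stability, each pair is at distance greater than $J(R,D)\ge|S|R$. Each pair then meets two clusters, and after applying $\varphi$ the second fact applies with $N$ in place of $R$. So the two ends of the new run have the same $N$-profile, and Lemma B.2 concludes. ∎

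### B.3 – Theorem 4.3 in Class 3

Clear denominators, and choose $\gamma$ to bound the coefficients of all atomic propositions of $\Gamma$. Write $w$ as $p(\tilde X)\leftarrow c\diamond p(\tilde Y)$. Let the given run go from $p(\tilde a)$ to $p(\tilde b)$, and let $W=W_R(\tilde a)=W_R(\tilde b)$.

Let $V$ be the affine space defined by the equations of $c$, together with $\tilde X\in W$ and $\tilde Y\in W$. This system has at most $nD$ unknowns and integer coefficients in $[-R,R]$. By Cramer's rule, the projection of $V$ on $\tilde X$ is defined by equations whose coefficients are minors of order at most $nD+1$. These are bounded by $((nD+1)R)^{nD+1}\le J(R,D)$.

The tuple $\tilde a$ satisfies these equations. By stability, the projection therefore contains $W$, and so equals $W$. The same holds for $\tilde Y$.

Let $V_j$ be the affine space of all $(v_1,\dots,v_j)\in V^j$ such that the $\tilde Y$-part of each $v_i$ is the $\tilde X$-part of $v_{i+1}$. Since both projections of $V$ are onto $W$, the space $V_j$ projects onto each of its $j$ factors.

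Each disequation of $c$ holds at some point of $V$, namely the given run. So each of its $j$ copies fails only on a proper affine subspace of $V_j$. Finitely many proper subspaces cannot cover an affine space over $\mathbb Q$. Hence $w^j$ has a run. ∎

### B.4 – Theorem 4.5

In class 1, a profile is a predicate symbol and a weak ordering of $O(n)$ entries. There are $2^{O(n\log n)}$ profiles, and a longer run repeats one.

In classes 2 and 3, there are at most $K(R)=R^{\gamma n^2}$ $R$-profiles. Indeed, in class 2 each of the $O(n^2)$ pairs of entries has $R^{O(1)}$ possible outcomes. In class 3, the space $W_R$ is defined by at most $n$ equations. Put $m=\gamma n^2$ and
$$R_0=\gamma,\qquad D_s=4mK(R_s),\qquad R_{s+1}=J(R_s,D_s),\qquad B=D_{m-1}.$$

Every state is $(R_s,R_{s+1})$-stable for some $s<m$. In class 2, each pair of entries excludes at most one $s$. In class 3, the dimension of $W_{R_s}$ drops at most $n$ times. Call the least such $s$ the *level* of the state.

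Consider $B$ consecutive states of a run, and suppose that no segment passes the test. Among any $D_s$ consecutive states, those of level $s$ then have distinct $R_s$-profiles. Hence
$$B\le\sum_{s<m}K(R_s)\lceil B/D_s\rceil\le\sum_{s<m}\frac{2BK(R_s)}{D_s}=\frac B2,$$
which is a contradiction.

In class 2 we have $R_{s+1}\le R_s^{O(n^2)}$, so $B\le2^{2^{O(n^2\log n)}}$. In class 3, each of the $m$ stages adds a bounded number of exponentials. ∎

### B.5 – Corollary 4.6

We must decide whether there is a run of length $B=B(n)$. In class 3 we try all words of that length.

In classes 1 and 2, such a run involves $M=O(nB)$ values, counting constants and opposites. We show that these values can be given codes of $O(\log M)$ bits. Form clusters as in B.2, with $R=\gamma$.

In cases (i) and (ii), move the clusters symmetrically by elements of $H$, keeping $C$ fixed, until the finite gaps between consecutive clusters lie in $(\gamma,\gamma+1]$. This preserves the run. In cases (o), (i) and (ii), every value is now $h(\pm\xi)$ with $|h|=O(M)$, where $\xi$ lies in $[0,\infty)$, $[0,\frac12]$ and $\{0\}\cup[1,\lambda)$ respectively.

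Basic propositions depend only on the maps $h$, the signs, and the order of the $\xi$, including the $\xi$ of the constants. The latter cut the range of $\xi$ into finitely many intervals. Fix a sorted list consisting of these cut points and $M$ points in each interval, and move the other $\xi$ monotonically into this list. A value is coded by $h$ in binary, a sign, and an index in the list.

In case (iii), rescale each positive cluster other than that of $1$ so that one of its elements becomes a new prime, and treat the negative clusters symmetrically. Every value is then $0$ or $h(\pm\xi)$, where $|h|=O(M)$ and $\xi$ is $1$ or one of $M$ new primes. Again we code $\xi$ by its index.

Basic propositions can be evaluated directly on codes. A nondeterministic machine guesses the run one clause at a time, storing $O(n)$ codes and a step counter. It uses space polynomial in $n\log B$, and Savitch's theorem concludes. ∎

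### B.6 – Theorem 4.7

**Clocks.** In class 2, let $g\in G^+$ differ from the identity. Let $O$ be a parameter with $g(O)\neq O$, and put $F=\{g\}$. In class 3, use the coordinates of Lemma 3.3 and write $\lambda=u/v$ with positive integers $u,v$. Put $O=0$, $g(x)=x+1$ and
$$F=\{x\mapsto\lambda x+j\mid j=0,\dots,u-1\}.$$
In both cases, the points $g^j(O)$ are distinct.

We define programs $K_i$ with one predicate symbol. The program $K_0$ has no clause. The program $K_{i+1}$ has two more arguments $X,Y$, written $X',Y'$ in the body, and the following clauses:

- for each clause of $K_i$ and each $f\in F$, that clause extended with $X'=X\land Y'=f(Y)$;
- a *reset* clause with constraint $X=Y\land X'=g(X)\land Y'=O$. It leaves the old arguments, other than the parameters, unconstrained.

Suppose that the longest run of $K_i$ has length $L_i$. A run of $K_{i+1}$ has at most $L_i$ consecutive steps without a reset. At every reset but the first, $X$ therefore lies in the finite set of images of $O$ under at most $L_i$ maps from $F$. No point of this set is periodic for $g$, so the number of resets is bounded. Thus $K_{i+1}$ terminates.

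In class 2, start with $X=Y=O$. For $j=0,\dots,L_i$ in turn, take $j$ steps of $K_i$ and then reset. This gives $L_{i+1}\ge(L_i+1)(L_i+2)/2$, and hence $L_{i+3}\ge2^{2^i}$. The size of $K_i$ is polynomial in $i$.

In class 3, every integer $z$ with $0\le z<\lambda^L$ is reached from $0$ by exactly $L$ maps from $F$. This follows by induction on $L$: write $z=uk+j=\lambda(vk)+j$ with $0\le j<u$, and note that $vk<\lambda^{L-1}$. So $X$ can run through all these integers for $L=L_i$, which gives $L_{i+1}\ge2^{L_i}$. The size of $K_i$ is at most exponential in $i$.

**Reductions.** A counter machine simulates a Turing machine that halts within space $s$ in time $2^{O(s)}$ (Minsky 1967; Fischer et al. 1968). Take an instance of a problem in EXPSPACE, respectively TOWER. We can compute a counter machine, started on zero counters, that decides the instance, together with an $i$ such that it halts within $L_i$ steps. The number $i$ is polynomial, respectively elementary, in the size of the instance.

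Represent the counter value $j$ by $g^j(O)$, and the machine state by the predicate symbol. Let each clause perform one machine instruction together with one clause of $K_i$. Add a restart clause from the accepting state to the initial state, which sets the counters to $O$ and leaves the clock arguments unconstrained.

If the machine accepts, this program has an infinite run. Otherwise a run contains at most one restart, so its length is at most $2L_i+1$.

In class 1, use parameters $O\ne U$ as bits. The clock is an $i$-bit binary counter, with one clause for each length of carry. Its longest run has length $2^i-1$, since the number whose bits record which arguments equal $U$ increases at each step. Replace the counter machine by a polynomial-space Turing machine, with the tape in the arguments and the head position in the predicate symbol. The restart clause restores the initial configuration, and the same argument applies.

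The three complexity classes are closed under complement, so the theorem follows. ∎

## Appendix C – Proofs for Section 5

### C.1 – Theorem 5.1

Hooper (1966) proved that it is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape contents, from which it never halts. By compactness, such a configuration exists exactly when the machine has arbitrarily long computations.

Use Lemma 3.3 and put $\Omega=(c,c+1)$. The maps $x\mapsto\lambda^{-j}(x+k)$, for $k\in\mathbb Z$, send $\Omega$ to pairwise disjoint intervals. At least $\lambda^j-2$ of these lie in $\Omega$. So we can give each tape letter $a$ a definable injection $f_a:\Omega\to\Omega$, with pairwise disjoint images.

View the tape as two stacks, with the scanned letter on top of the second. Consider a transition that reads $a$ in state $q$, writes $a'$ and enters $q'$. A right move gives the first clause below. A left move gives the second, for each letter $b$. All displayed variables are confined to $\Omega$.
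$$q(X_1,X_2)\leftarrow X_2=f_a(Y_2)\land Y_1=f_{a'}(X_1)\diamond q'(Y_1,Y_2),$$
$$q(X_1,X_2)\leftarrow X_2=f_a(Z)\land X_1=f_b(Y_1)\land Y_2=f_b(f_{a'}(Z))\diamond q'(Y_1,Y_2).$$

Associate an infinite word $\omega(x)$ with each $x\in\Omega$ by $\omega(f_a(x))=a\,\omega(x)$, using a fixed word for the points that lie in no image. Then $\omega$ maps runs to computations. Conversely, a computation of $j$ steps inspects at most $j$ letters of each initial stack. Encoding these letters by compositions of the $f_a$ gives a run. Hence termination is undecidable.

An unfolding acts on each stack by replacing a fixed prefix $u$ with a fixed prefix $v$. It loops exactly when it returns to its initial machine state and, for both stacks, one of $u,v$ is a prefix of the other. This is decidable. If unfolding were complete, non-termination of these programs would be recursively enumerable. By Lemma 2.2 it would then be decidable, a contradiction. ∎

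### C.2 – Lemma 5.4

Put $\Phi_i(t)=\sum_{j\le i}\alpha^{i-j}t_j$ for $0\le i\le4$. Then
$$\Phi_i(Tt)-\Phi_i(t)=\sum_{j\le i}\bigl(\kappa_j\alpha^{i-j+1}-\kappa_{j+1}\alpha^{i-j}\bigr)=\alpha^{i+1}-\kappa_{i+1}.$$
The linear map $\Phi$ is triangular with unit diagonal. So it induces a bijection from $[0,1)^5$ to $\mathbb T^5$, which sends open subsets of $(0,1)^5$ to open sets. This bijection conjugates $T$ to the translation by $\theta=(\alpha,\dots,\alpha^5)$.

Since $\alpha$ is transcendental, $1,m\alpha,\dots,m\alpha^5$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the non-negative multiples of $m\theta$ are dense in $\mathbb T^5$. The open sets $\Phi(U)-jm\theta$, for $j\ge0$, therefore cover $\mathbb T^5$, and finitely many of them suffice. ∎

### C.3 – Theorem 5.3

**The traversal is an $\alpha$-program.** Keep $q$, $e$, $i$ and a sign $\sigma$ in the predicate symbol. The ten arguments hold $a$, $\sigma b$, $x$ and $y$. To negate $b$, flip $\sigma$.

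Every condition in the construction is a Boolean combination of tests that one argument lies in an arc with endpoints in $\Lambda$. On each of finitely many boxes defined by such tests, each $f_j$ and each $f_j^{-1}$ permutes the arguments and adds elements of $\Lambda$ to them. Splitting into cases gives the clauses. The boxes and translations come from a finite list independent of the machine, so the construction is effective.

**Fresh nodes.** Given $n\ge1$, choose $0<\varepsilon<\min(\eta,\alpha,1-\alpha)$ such that $\|j\alpha\|>\varepsilon$ for $1\le j\le n+1$. Put
$$X_\varepsilon=\bigl((-\varepsilon,0)\times(0,\varepsilon)\bigr)^2.$$
All banks in $X_\varepsilon$ are clean. Call a node *$n$-fresh* if $q=q_0$, $x\in X_\varepsilon$ and $\|a\|,\|b\|<\varepsilon$.

For $1\le j\le n$, the arc $(j\alpha-\varepsilon,j\alpha+\varepsilon)$ contains neither endpoint of $A$. So if both points of a pair $z$ are within $\varepsilon$ of $0$, none of $\rho z,\dots,\rho^nz$ is split. Consequently, every computation of at most $n$ steps from $(q_0,0,0)$ is reproduced by a path of steps from every $n$-fresh node.

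**Depth.** The *depth* at a point of a run is the number of earlier descents minus the number of earlier ascents. Since incoming edges are unique, an ascent undoes the matching descent. Induction on the length of the segment then gives the following fact.

(∗) If a run descends from $(v,i)$ and later returns to the same depth, then its first return is at $(v,i+1)$. In between, it follows every path that starts at $f_{i+1}(v)$. In particular, no target is reachable from $f_{i+1}(v)$.

**The machine does not halt.** As $\Lambda$ is dense, there is an $n$-fresh node $v$ with coordinates in $\Lambda$. Every node reachable from $v$ is reached by steps alone from $v$ or from the end of a call. These starting nodes have state $q_0$ and a clean bank $x$, so the steps simulate a computation from $(q_0,0,0)$. Hence no target is reachable from $v$.

The run from $(v,0)$ is therefore infinite, or reaches $(v,k)$ at depth $0$. In the second case it has followed every path from $v$, by (∗). By (M2), one of these paths has length $n$. As $n$ is arbitrary, there are arbitrarily long runs with values in $\Lambda$.

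**The machine halts.** Let the reversed machine reach $(q_f,0,0)$ from $(q_0,0,0)$ in $n$ steps. Call a step *guarded* if both calls exist at its source and a target is reachable through each of them.

**Lemma C.1.** *There is an $N$ such that every path of $N$ consecutive steps contains a guarded step.*

*Proof.* Along such a path, $a-b$ is constant and no step leads to a split pair $(a,b)$. Suppose that $\|a-b\|\ge\varepsilon/2$. The set of all $t\in A$ with $t+b-a\notin A$ then contains an arc of length $\min(\varepsilon/2,\alpha,1-\alpha)=\varepsilon/2$. Rotation by $\alpha$ meets every such arc within a bounded number of steps, which would produce a split pair. So $\|a-b\|<\varepsilon/2$ if $N$ is large.

The component $e$ vanishes once every $m$ steps. By Lemma 5.4, if $N$ is large, some step of the path has a source with $e=0$, $0<b<\varepsilon/2$ and $y\in X_\varepsilon$. At that node $\|a\|<\varepsilon$. So both calls exist and lead to $n$-fresh nodes, from which a target is reachable. ∎

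**Lemma C.2.** *There is an $L$ such that every path of $L$ edges contains a guarded step.*

*Proof.* By Lemma C.1, it suffices to bound the number of calls on a path without $N$ consecutive steps. Let $a_j\in(-\eta,\eta)$ and $b_j\in(0,\eta)$ be the values of $a$ and $b$ just before the $j$-th call. Let $g_j<N$ be the number of steps between this call and the next. Modulo 1, we have
$$a_{j+1}\equiv a_j+g_j\alpha,\qquad b_{j+1}\equiv-b_j+g_j\alpha .$$
So $a_{j+1}-a_j$ and $b_j+b_{j+1}$ are both congruent to $g_j\alpha$. They differ by less than $4\eta<1$, so they are equal. Since $0<b_j+b_{j+1}<1$, we get $g_j\ge1$ and
$$a_{j+1}-a_j\ge\delta:=\min_{1\le g\le N}\|g\alpha\|>0 .$$
Hence the path has at most $2\eta/\delta+1$ calls. ∎

Suppose that the depth of a run increases by $L+1$ over some segment. Take the last descent of that segment to each of these $L+1$ depths. By (∗), the descents form a path $v_0\to\dots\to v_{L+1}$. By Lemma C.2, the edge leaving some $v_j$ with $j\ge1$ is a guarded step. Between entering $(v_j,0)$ and taking that step, the run has descended along the left call and returned. This contradicts (∗).

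Suppose next that the depth decreases by $L+1$ over some segment. Take the first ascent to each of these depths. The first $L$ of them follow backwards a path $u_L\to\dots\to u_0$, which contains a guarded step from some $u_j$. After ascending that step, the run goes on to $(u_j,k)$. So it has descended along the right call and returned, again contradicting (∗).

Thus a run takes at most $L+1$ distinct depths. By (∗), it has at most $k+1$ states at its least depth. These states cut it into at most $k+2$ segments, each of which takes fewer depths. By induction, the run has fewer than $(k+2)^{L+1}$ states. ∎

### C.4 – Theorem 5.5

Take $\lambda$ and $\mu$ from Lemma 3.3, and put $\alpha=\log\mu/\log\lambda\in(0,1)$. This number is irrational. By the Gelfond–Schneider theorem, an irrational quotient of logarithms of positive rationals is transcendental. So Theorem 5.3 applies.

The substitution $t\mapsto\lambda^t$ turns $Z'=Z+\beta$ into $Z'=\lambda^\beta Z$, and a comparison with $\beta$ into a comparison with $\lambda^\beta$. For $\beta\in\Lambda$, the number $\lambda^\beta$ is a product of integer powers of $\lambda$ and $\mu$. By Lemma 3.3, these relations are definable, so an $\alpha$-program becomes a program over $\Gamma$.

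Every rational run of the new program gives a real run of the $\alpha$-program. Every run of the $\alpha$-program with values in $\Lambda$ gives a rational run of the new program. By Theorem 5.3 and Lemma 2.2, the new program terminates exactly when the two-counter machine halts, which is undecidable (Minsky 1967). Example 5.2 shows that unfolding is not complete. ∎
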